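\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{a4}

\newcommand{\trace}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\expn}{\operatorname{e}}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}

\title{Terminal covariance and horizon bounds for time-limited Gramians of unstable stochastic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model order reduction for unstable linear systems with multiplicative Wiener noise can be based on the time-limited Gramian $P_T$. Its Lyapunov equation and the associated error bound both contain the terminal covariance $F(T)$. We ask how large $F(T)$, and the Gramian on a longer horizon, can be in directions in which $P_T$ is small. For every system of order $n$ with mean square growth rate at most $\alpha\geq 0$, we prove $F(T)\leq(7n^2/T+\frac43n\alpha)P_T$. Systems without noise attain this bound up to a factor $25/3$. Our main estimates do not involve $n$. Suppose that the system and its dual are dissipative in mean square up to a rate $\beta\geq0$, and consider the mean square distance between the impulse response of the state and an arbitrary subspace of dimension $r\geq1$. Its value at $T$ is at most $17(r^2+3)\max\{\beta,1/T\}$ times its integral over $[0,T]$. This integral grows by a factor of at most $\expn^{\beta T'}(17T'/T)^{2r+1}$ when $T$ is increased to $T'$. Neither the order $r^2$ nor the exponent $2r+1$ can be improved. Up to a factor two, both estimates carry over to the impulse response error of Galerkin reduced models.
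\end{abstract}

\section{Introduction}

Consider a $q$-dimensional Wiener process $w$ on $[0,\infty)$ with $\E[w(t)w^\top(t)]=\mathbf Kt$, where $\mathbf K=(k_{ij})$, and the system
\begin{equation}\label{system}
dx(t)=[Ax(t)+Bu(t)]dt+\sum_{i=1}^qN_ix(t)dw_i(t),\qquad y(t)=Cx(t),
\end{equation}
with $A,N_i\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$ and $C\in\mathbb R^{p\times n}$. No stability is assumed. Let $\Phi$ be the fundamental solution of the uncontrolled equation, with $\Phi(0)=I$. The covariance of the impulse response and the time-limited reachability Gramian are
\[
F(t)=\E[\Phi(t)BB^\top\Phi^\top(t)],\qquad P_T=\int_0^TF(t)dt.
\]
For a subspace $\cV\subset\mathbb R^n$, let $J$ be the orthogonal projection onto $\cV^\perp$ and set
\[
d_\cV(t)=\E\|J\Phi(t)B\|_F^2=\trace(JF(t)).
\]
This is the mean square distance between the impulse response and $\cV$. Among subspaces of dimension $r$, the integral $\int_0^Td_\cV(t)dt=\trace(JP_T)$ is minimized by the dominant eigenspace of $P_T$.\smallskip

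Redmann and Jamshidi \cite{RJ} base model order reduction (MOR) for \eqref{system} on $P_T$, extending the deterministic approach of \cite{GJ,RK}. Two steps of their analysis are qualitative. First, their error bound \cite[Theorem 3.1]{RJ} contains terms involving $F(T)$. They argue that $\Phi(T)B$ is close to the dominant subspace because its columns lie in the image of $P_T$. An inclusion of images, however, comes without a constant. Second, they observe numerically that the dominant subspaces expand as $T$ grows, but the speed of this expansion is not estimated. Both points lead to the same question. If $d_\cV$ has a small integral over $[0,T]$, how large can it be at time $T$ and afterwards?\smallskip

The closest results we know of are inequalities for exponential sums. If $N_i=0$, then $v^\top F(t)v$ is a sum of squares of exponential polynomials of order $n$. If $A$ has no eigenvalues with positive real part, an inequality of K\'os \cite{Kos}, with Denisov's constant \cite[(1.5)]{Erd}, therefore gives $F(T)\leq\frac{\pi^2n^2}{4T}P_T$. The best factor in this comparison also enters the error bound of \cite{Red}. With noise, the representation by squares is lost, and $v^\top F(t)v$ is an exponential polynomial of order up to $n(n+1)/2$. The $L^1$-inequality of K\'os \cite[(1.1)]{Erd} then yields a factor of order $n^4/T$, and Tur\'an's lemma \cite[Lemma 12.1]{Erd} compares $P_{T'}$ and $P_T$ with an exponent of order $n^2$. The dimension of the matrix space enters the spectral bounds for quantum Markov chains in \cite{SRW} in the same way. Small-time results for a fixed system can be found in \cite{TZ} without noise and in \cite{Fad} with noise. The constants in these results depend on $n$ or on the system, so they give no control when a spatial discretization is refined.\smallskip

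In this paper, we first show that noise does not change the order of the deterministic estimates. For every system \eqref{system}, the order $n^4$ can be replaced by $n^2$ and the exponent by $2n-1$. We also show that $n$ can be replaced by the reduced dimension. Under the one-sided growth conditions \eqref{G1} and \eqref{G2} below, $d_\cV$ satisfies inequalities of the same type as a nonnegative polynomial of degree $2\dim\cV$, whatever the order and the stiffness of the system. We are not aware of such estimates even for $N_i=0$. The subspace $\cV$ is arbitrary, so it may also come from the sampled or approximate Gramians of \cite[Section 4]{RJ}. Our results compare errors at different times and are not a-priori bounds for the output error itself. Section \ref{sec_gram} contains the main tool, a Lyapunov function built from $r$ parallel sums. Sections \ref{sec_horizon} and \ref{sec_terminal} treat longer horizons and the terminal covariance, and Section \ref{sec_examples} discusses sharpness.

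\section{Time-limited and discounted Gramians}\label{sec_gram}

\subsection{Growth conditions and neglected eigenvalues}

Inequalities between symmetric matrices refer to the Loewner order, and $\lambda_1(X)\geq\dots\geq\lambda_n(X)$ are the eigenvalues of a symmetric $X$. With $M_l=\sum_i(\mathbf K^{1/2})_{il}N_i$, the generalized Lyapunov operator is
\[
\cL(X)=AX+XA^\top+\sum_{i,j=1}^qN_iXN_j^\top k_{ij}=AX+XA^\top+\sum_{l=1}^qM_lXM_l^\top.
\]
Ito's product rule gives $\Psi_t(X):=\E[\Phi(t)X\Phi^\top(t)]=\expn^{t\cL}(X)$. Hence $(\Psi_t)$ is an order preserving semigroup, and
\begin{equation}\label{shift}
\Psi_h(F(t))=F(t+h),\qquad\Psi_h(P_t)=P_{t+h}-P_h\leq P_{t+h}.
\end{equation}

We measure instability in two ways. The first is the mean square growth rate, cut off at zero,
\[
\alpha=\max\big(\{0\}\cup\{\operatorname{Re}\mu:\ \mu\text{ is an eigenvalue of }\cL\}\big).
\]
The second is a number $\beta\geq0$ satisfying one or both of
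\begin{align}
\cL(I)&=A+A^\top+\sum_{i,j=1}^qN_iN_j^\top k_{ij}\leq\beta I,\label{G1}\\
\cL^*(I)&=A+A^\top+\sum_{i,j=1}^qN_i^\top N_jk_{ij}\leq\beta I.\label{G2}
\end{align}
Both conditions hold if $\beta\geq\lambda_1(A+A^\top)+\sum_l\|M_l\|_2^2$, so strongly damped modes of $A$ do not increase $\beta$. Under \eqref{G1}, the derivative of $\expn^{-\beta t}\Psi_t(I)$ is $\expn^{-\beta t}\Psi_t(\cL(I)-\beta I)\leq0$. Thus $\Psi_t(I)\leq\expn^{\beta t}I$. In the same way, \eqref{G2} gives $\Psi_t^*(I)\leq\expn^{\beta t}I$.

It is convenient to treat two cases at once. Throughout, $\nu$ denotes
\begin{itemize}
\item either the spectral norm, in which case \eqref{G1} is assumed,
\item or the trace, in which case \eqref{G1} and \eqref{G2} are assumed.
\end{itemize}
In both cases, we have
\begin{equation}\label{nugrowth}
\nu(\Psi_t(E))\leq\expn^{\beta t}\nu(E)\quad\text{for all }E\geq0.
\end{equation}
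For $Y\geq0$ and $0\leq r<n$, let $\nu_r(Y)$ be the minimum of $\nu(JYJ)$ over all orthogonal projections $J$ of rank $n-r$. By the Courant--Fischer and Ky Fan principles, $\nu_r(Y)$ equals $\lambda_{r+1}(Y)$ in the first case and
\[
\tau_r(Y):=\sum_{k>r}\lambda_k(Y)
\]
in the second. We set $\tau_n(Y)=0$. For $X,Y,E\geq0$, testing with the minimizing projection of $Y$ shows that
\begin{equation}\label{weyl}
X\leq Y+E\quad\Longrightarrow\quad\nu_r(X)\leq\nu_r(Y)+\nu(E).
\end{equation}

\begin{remark}\label{rem_coord}
For every $\beta>\alpha$, condition \eqref{G1} holds after a change of basis. Indeed, $X=\int_0^\infty\expn^{-\beta t}\Psi_t(I)dt$ is positive definite and satisfies $\cL(X)=\beta X-I$. With $S=X^{-1/2}$, the coefficients $(SAS^{-1},SB,SN_iS^{-1})$ fulfill \eqref{G1}. The matrices $F(t)$ and $P_t$ become $SF(t)S$ and $SP_tS$, so Loewner inequalities between their multiples are not affected.
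\end{remark}

\begin{remark}
The function $G(t)=\E[\Phi^\top(t)C^\top C\Phi(t)]$ satisfies $\trace(G(t)X)=\trace(C^\top C\,\Psi_t(X))$ for all $X$, so $G(t)=\expn^{t\cL^*}(C^\top C)$. All results on $F$ and $P_T$ therefore also hold for $G$ and the observability Gramian $Q_T=\int_0^TG(t)dt$, with \eqref{G1} and \eqref{G2} interchanged.
\end{remark}

\subsection{Comparison of discounted Gramians}

Assume \eqref{G1} and let $s>\beta$. On symmetric matrices, $s-\cL$ has the order preserving inverse $\cR_s=\int_0^\infty\expn^{-st}\Psi_tdt$. We define the discounted Gramian by
\[
P^{(s)}=\int_0^\infty\expn^{-st}F(t)dt=\cR_s(BB^\top).
\]
A smaller $s$ corresponds to a longer horizon. For $\sigma<s$, we will turn $P^{(s)}$ into an approximate supersolution of the equation for $P^{(\sigma)}$. The building blocks are the parallel sums $aY(Y+aI)^{-1}$ of Anderson and Duffin \cite{AD}. The next lemma is an infinitesimal form of the inequality between positive maps and parallel sums in \cite{Ando}. We give a direct proof.

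\begin{lem}\label{lem_parallel}
Assume \eqref{G1}. Let $Y\geq0$ satisfy $\cL(Y)\leq sY$, and let $U=a(Y+aI)^{-1}$ with $a>0$. Then,
\[
\cL(YU)\leq YU\big(\beta I+(s-\beta)U\big).
\]
\end{lem}

\begin{proof}
We set $U'=I-U$ and $W=YU=aU'$. The matrices $Y,U,U',W$ are symmetric and commute. For the drift part, we have
\[
U(AY+YA^\top)U+aU'(A+A^\top)U'=(U+U')AW+WA^\top(U+U')=AW+WA^\top.
\]
For the noise part, we use
\[
(\xi+\eta)^\top W(\xi+\eta)\leq\xi^\top Y\xi+a\|\eta\|_2^2,\qquad\xi,\eta\in\mathbb R^n.
\]
In an eigenbasis of $Y$, this follows from the scalar identity $(y+a)(y\xi^2+a\eta^2)-ya(\xi+\eta)^2=(y\xi-a\eta)^2$. Choosing $\xi=M_l^\top Uv$ and $\eta=M_l^\top U'v$ with arbitrary $v$ gives
\[
M_lWM_l^\top\leq UM_lYM_l^\top U+aU'M_lM_l^\top U'.
\]
Adding these relations, we obtain
\[
\cL(W)\leq U\cL(Y)U+aU'\cL(I)U'\leq sWU+\beta WU',
\]
which is the claim.
\end{proof}

We use one parallel sum for each of the $r$ leading eigenvalues of $P^{(s)}$. This is why the exponent below depends on $r$ only.

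\begin{prop}\label{prop_discount}
Let $0\leq r<n$ and $\beta<\sigma<s$, and set
\[
\theta=\frac{s-\sigma}{s-\beta}\in(0,1),\qquad\rho=\frac{1+\theta}{1-\theta}.
\]
For both choices of $\nu$, under the respective growth conditions, there is a matrix $E\geq0$ with
\[
P^{(\sigma)}\leq\rho^{2r}\Big(P^{(s)}+\frac{\theta}{1-\theta}E\Big),\qquad\nu(E)\leq\nu_r(P^{(s)}).
\]
\end{prop}

\begin{proof}
Write $Y=P^{(s)}=\sum_ky_kp_kp_k^\top$ with $y_k=\lambda_k(Y)$ and orthonormal $p_k$, and let $Y_2=\sum_{k>r}y_kp_kp_k^\top$. Then $\nu(Y_2)=\nu_r(Y)$. We may assume that $y_1,\dots,y_r>0$. Otherwise, we lower $r$ to the rank of $Y$, which keeps $Y_2=0$ and strengthens the claim. For $j=1,\dots,r$, we define
\[
a_j=\frac{y_j}{\rho},\qquad u_j(y)=\frac{a_j}{y+a_j},\qquad\omega_j=(\rho^2-1)\rho^{2(j-1)}.
\]
Since $\rho+1=2/(1-\theta)$ and $\rho^2-1=4\theta/(1-\theta)^2$, we have
\begin{equation}\label{weights}
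u_k(y_k)=\frac{1-\theta}{2},\qquad\omega_k\frac{(1-\theta)^2}{4}=\theta\rho^{2(k-1)},\qquad1+\sum_{j\leq k}\omega_j=\rho^{2k}.
\end{equation}
Our Lyapunov function is
\[
Z=Y+\sum_{j=1}^r\omega_jYu_j(Y).
\]
As $0<u_j\leq1$ on $[0,\infty)$, it satisfies $Z\leq\rho^{2r}Y$.

From $\cL(Y)=sY-BB^\top$, we get $(\sigma-\cL)(Y)=BB^\top-(s-\beta)\theta Y$. Moreover, Lemma \ref{lem_parallel} applies to each $Yu_j(Y)$. Using $\sigma-\beta=(s-\beta)(1-\theta)$, we find
\begin{equation}\label{super}
(\sigma-\cL)(Z)\geq BB^\top+(s-\beta)Y\chi(Y),\qquad\chi(y)=-\theta+\sum_{j=1}^r\omega_j\,g(u_j(y)),
\end{equation}
where $g(u)=u(1-\theta-u)$. The function $g$ is nonnegative on $[0,1-\theta]$. It is concave with $g(0)=0$ and $g(1)=-\theta$, so $g\geq-\theta$ on $[0,1]$. Hence $\chi(y)\geq-\theta\rho^{2r}$ for all $y\geq0$.

Now let $k\leq r$. For $j>k$, we have $y_k\geq y_j$ and thus $u_j(y_k)\leq u_j(y_j)=(1-\theta)/2$. The corresponding terms of $\chi(y_k)$ are therefore nonnegative. For $j<k$, we use $g\geq-\theta$. By \eqref{weights}, this yields
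\[
\chi(y_k)\geq-\theta\Big(1+\sum_{j<k}\omega_j\Big)+\omega_k\frac{(1-\theta)^2}{4}=0.
\]
Consequently, $Y\chi(Y)\geq-\theta\rho^{2r}Y_2$, and \eqref{super} becomes
\[
BB^\top\leq(\sigma-\cL)(Z)+(s-\sigma)\rho^{2r}Y_2.
\]
We apply $\cR_\sigma$ and set $E=(\sigma-\beta)\cR_\sigma(Y_2)$. Since $(s-\sigma)/(\sigma-\beta)=\theta/(1-\theta)$, the matrix inequality follows. Finally, $\nu(E)\leq\nu(Y_2)$ by \eqref{nugrowth}.
\end{proof}

\section{Dependence on the terminal time}\label{sec_horizon}

In this section, we bound the speed at which the dominant subspaces can expand.

\begin{thm}\label{thm_horizon}
Let $0<T\leq T'$, $0\leq r<n$ and $\beta\geq0$, and define
\[
c_r=\expn^{\beta T'}\Big(\frac{6\expn T'}{T}\Big)^{2r+1}.
\]
\begin{itemize}
\item[(i)] If \eqref{G1} holds, then $\lambda_{r+1}(P_{T'})\leq c_r\lambda_{r+1}(P_T)$.
\item[(ii)] If \eqref{G1} and \eqref{G2} hold, then every subspace $\cV$ of dimension $r$ satisfies
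\[
\int_0^{T'}d_\cV(t)dt\leq c_r\int_0^Td_\cV(t)dt.
\]
In particular, $\tau_r(P_{T'})\leq c_r\tau_r(P_T)$.
\item[(iii)] Every system \eqref{system} satisfies $P_{T'}\leq\expn^{\alpha T'}(6\expn T'/T)^{2n-1}P_T$.
\end{itemize}
\end{thm}

Notice that $6\expn<17$. By (i), the $k$th eigenvalue obeys the bound that (iii) gives for a system of order $k$, with $\beta$ in place of $\alpha$. By (ii), a basis computed on $[0,T]$ can be reused on $[0,T']$ at a loss that depends only on $r$, $T'/T$ and $\beta T'$. The number of inputs plays no role, and the noise and its correlations enter only through $\beta$.

The proof first shows that $P^{(s)}$ is controlled by $P_T$ when $s-\beta$ is of order $(r+1)/T$. This step is an analogue of the infinite-finite range inequality for exponential sums in \cite[Theorem 3.1]{Erd}.

\begin{proof}[Proof of Theorem \ref{thm_horizon}]
We fix $s=\beta+3(2r+1)/T$ and $\sigma_0=(s+\beta)/2$. Splitting the integral for $P^{(s)}$ at $T$ gives
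\[
P^{(s)}\leq P_T+\expn^{-(s-\sigma_0)T}P^{(\sigma_0)}=P_T+\expn^{-3r-3/2}P^{(\sigma_0)}.
\]
Proposition \ref{prop_discount} with $\theta=1/2$ yields $P^{(\sigma_0)}\leq9^r(P^{(s)}+E_0)$, where $E_0\geq0$ and $\nu(E_0)\leq\nu_r(P^{(s)})$. Since $9^r\expn^{-3r-3/2}\leq1/4$, we obtain
\begin{equation}\label{finite_range}
P^{(s)}\leq\tfrac43P_T+\tfrac13E_0.
\end{equation}
By \eqref{weyl}, this implies $\nu_r(P^{(s)})\leq\frac43\nu_r(P_T)+\frac13\nu_r(P^{(s)})$, that is,
\begin{equation}\label{tail_comp}
\nu_r(P^{(s)})\leq2\nu_r(P_T).
\end{equation}

Next, we apply Proposition \ref{prop_discount} with $\sigma=\beta+(2r+1)/T'$ and call the resulting matrix $E_1$. With $R=6T'/T$, we have $1-\theta=2/R$, $\rho=R-1$ and $\theta/(1-\theta)=R/2-1$. Together with $P_{T'}\leq\expn^{\sigma T'}P^{(\sigma)}$ and \eqref{finite_range}, this gives
\[
P_{T'}\leq\expn^{\beta T'+2r+1}R^{2r}\big(\tfrac43P_T+E\big),\qquad E=\tfrac13E_0+\big(\tfrac R2-1\big)E_1.
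\]
From \eqref{tail_comp}, we know that $\nu(E)\leq(R-\frac43)\nu_r(P_T)$. Let $J$ be any orthogonal projection of rank $n-r$. Then $\nu(JEJ)\leq\nu(E)$ and $\nu_r(P_T)\leq\nu(JP_TJ)$, so that
\begin{equation}\label{master}
\nu(JP_{T'}J)\leq\expn^{\beta T'+2r+1}R^{2r+1}\nu(JP_TJ)=c_r\,\nu(JP_TJ).
\end{equation}
For the trace, this is (ii). For the spectral norm and the minimizing projection of $P_T$, it is (i). For the spectral norm and $r=n-1$, we may take $J=vv^\top$ with any unit vector $v$ and get $P_{T'}\leq c_{n-1}P_T$. By Remark \ref{rem_coord}, the last inequality holds for every system and every $\beta>\alpha$. Letting $\beta\downarrow\alpha$ proves (iii).
\end{proof}

\section{Bound for the terminal covariance}\label{sec_terminal}

\subsection{Covariance and distance at the terminal time}

We now give the quantitative version of the inclusion of images used in \cite[Section 3]{RJ}.

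\begin{thm}\label{thm_terminal}
Let $0<\ell\leq T$, $1\leq r\leq n$ and $\beta\geq0$, and define $\kappa=7r^2/\ell+\frac43r\beta$.
\begin{itemize}
\item[(i)] If \eqref{G1} holds, then
\[
F(T)\leq\kappa\Big(P_T+\frac{\expn^{\beta\ell}}{r^2}\tau_r(P_T)I\Big).
\]
\item[(ii)] If \eqref{G1} and \eqref{G2} hold, then every subspace $\cV$ of dimension $r$ satisfies
\[
d_\cV(T)\leq2\kappa\Big(1+\frac{\expn^{\beta\ell}}{r^2}\Big)\int_0^Td_\cV(t)dt.
\]
In particular,
\begin{equation}\label{nikolskii}
d_\cV(T)\leq17(r^2+3)\max\Big\{\beta,\frac1T\Big\}\int_0^Td_\cV(t)dt.
\end{equation}
\item[(iii)] Every system \eqref{system} satisfies
\[
F(T)\leq\Big(\frac{7n^2}{T}+\frac43n\alpha\Big)P_T.
\]
\end{itemize}
\end{thm}

Let the columns of $V$ be $r$ leading orthonormal eigenvectors of $P_T$. Then \eqref{nikolskii} reads
\[
\E\|(I-VV^\top)\Phi(T)B\|_F^2\leq17(r^2+3)\max\Big\{\beta,\frac1T\Big\}\sum_{k>r}\lambda_k(P_T).
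\]
The right hand side is linear in the neglected eigenvalues. Its prefactor contains no term $\expn^{\beta T}$, although the system may be unstable and $T$ may be large. In the special case $N_i=0$ and $\alpha=0$, the constant $\pi^2/4$ quoted in the introduction is better than the constant $7$ in (iii). The point of (iii) is that the order $n^2$ survives arbitrary noise.

The proof locates an earlier time at which the covariance is dominated by the Gramian and then transports this inequality to $T$. The earlier time is found with a log-determinant potential, a device known from stochastic regression \cite{LW}. Theorem \ref{thm_horizon} makes the increment of this potential independent of the condition number of $P_T$.

\begin{proof}[Proof of Theorem \ref{thm_terminal}]
We set $\hat F(t)=F(T-\ell+t)$ and $\hat P_t=\int_0^t\hat F(h)dh$. These are the covariance and the Gramian of \eqref{system} with $B$ replaced by $F(T-\ell)^{1/2}$, and we have $\hat P_\ell\leq P_T$. Fix $\epsilon>\tau_r(P_T)/r^2$. Differentiating $\log\det(\hat P_t+\epsilon I)$ gives
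\[
\int_{\ell/4}^\ell\trace\big((\hat P_t+\epsilon I)^{-1}\hat F(t)\big)dt=\sum_{k=1}^n\log\frac{\lambda_k(\hat P_\ell)+\epsilon}{\lambda_k(\hat P_{\ell/4})+\epsilon}.
\]
By Theorem \ref{thm_horizon}(i), the $k$th summand is at most $\beta\ell+(2k-1)\log(24\expn)$. We use this for $k\leq r$. For $k>r$, we bound the summand by $\lambda_k(P_T)/\epsilon$, and these bounds add up to at most $r^2$. Hence the integral is at most $r\beta\ell+r^2(2+\log24)$. Since $\frac43(2+\log24)<7$, there is a $t\in[\ell/4,\ell]$ with
\begin{equation}\label{good_time}
\trace\big((\hat P_t+\epsilon I)^{-1}\hat F(t)\big)\leq\kappa,\qquad\text{and thus}\qquad\hat F(t)\leq\kappa(\hat P_t+\epsilon I).
\end{equation}
Moreover, \eqref{shift} yields
\begin{equation}\label{transport}
\Psi_{\ell-t}(\hat F(t))=F(T),\qquad\Psi_{\ell-t}(\hat P_t)\leq\hat P_\ell\leq P_T.
\end{equation}
Applying $\Psi_{\ell-t}$ to the second inequality in \eqref{good_time}, we obtain $F(T)\leq\kappa(P_T+\epsilon\expn^{\beta\ell}I)$. The limit $\epsilon\downarrow\tau_r(P_T)/r^2$ proves (i). For $r=n$ and $\ell=T$, the term with $\tau_r(P_T)$ vanishes, and (iii) follows from Remark \ref{rem_coord} as $\beta\downarrow\alpha$.

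For (ii), we need a remainder with a small trace. Let $U=\epsilon(\hat P_t+\epsilon I)^{-1}$ and $U'=I-U$. Since $(U'-U)\hat F(t)(U'-U)\geq0$, we have
\[
\hat F(t)\leq2U'\hat F(t)U'+2U\hat F(t)U.
\]
By \eqref{good_time} and $U^2\leq U$, the two parts satisfy
\[
U'\hat F(t)U'\leq\kappa\hat P_t^2(\hat P_t+\epsilon I)^{-1}\leq\kappa\hat P_t,\qquad\trace(U\hat F(t)U)\leq\trace(U\hat F(t))\leq\kappa\epsilon.
\]
We apply $\Psi_{\ell-t}$ and use \eqref{transport} as well as \eqref{nugrowth} for the trace. With the projection $J$ onto $\cV^\perp$, this gives
\[
d_\cV(T)=\trace(JF(T))\leq2\kappa\trace(JP_T)+2\kappa\epsilon\expn^{\beta\ell}.
\]
We let $\epsilon\downarrow\tau_r(P_T)/r^2$ and use $\tau_r(P_T)\leq\trace(JP_T)$ to obtain the first claim of (ii). Finally, we choose $1/\ell=\max\{\beta,1/T\}$. Then $\beta\ell\leq1$ and $\kappa\leq\frac{25}{3}r^2/\ell$, so the prefactor is at most $\frac{50}{3}(r^2+\expn)/\ell$. This implies \eqref{nikolskii}.
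\end{proof}

\subsection{Consequences for reduced order models}

Let $V\in\mathbb R^{n\times r}$ with $r\geq1$ and $V^\top V=I$. The Galerkin reduced model has the coefficients $\bar A=V^\top AV$, $\bar N_i=V^\top N_iV$ and $\bar B=V^\top B$. The first method of \cite[Section 2.2]{RJ} is of this form. With the reduced fundamental solution $\bar\Phi$, we set
\[
\delta(t)=\E\|\Phi(t)B-V\bar\Phi(t)\bar B\|_F^2.
\]
The integral $\int_0^T\delta(t)dt$ is the square of the constant in the a-posteriori bound of \cite[Section 3]{RJ} for $C=I$. A small $\delta(T)$ is the condition under which the covariance terms are discussed there. The next result shows that the first quantity controls the second.

\begin{cor}
If \eqref{G1} and \eqref{G2} hold and $0<T\leq T'$, then
\[
\delta(T)\leq34(r^2+3)\max\Big\{\beta,\frac1T\Big\}\int_0^T\delta(t)dt,\qquad\int_0^{T'}\delta(t)dt\leq2c_r\int_0^T\delta(t)dt.
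\]
\end{cor}

\begin{proof}
Since $VV^\top\leq I$, the reduced coefficients satisfy \eqref{G1} and \eqref{G2} with the same $\beta$. So does the system of order $n+r$ with the coefficients $\diag(A,\bar A)$, $\diag(N_i,\bar N_i)$ and $(B^\top\ \bar B^\top)^\top$. Let $C^e=(I\ \ {-V})$, and let $\cV$ be its kernel, which has dimension $r$. The eigenvalues of $C^e{C^e}^\top=I+VV^\top$ lie in $\{1,2\}$. Hence the projection $J$ onto $\cV^\perp$ satisfies $J\leq{C^e}^\top C^e\leq2J$. For the enlarged system, this means $d_\cV\leq\delta\leq2d_\cV$. It remains to apply \eqref{nikolskii} and Theorem \ref{thm_horizon}(ii).
\end{proof}

\begin{remark}
Balanced truncation uses an oblique projection and need not preserve \eqref{G1}. Its growth rate can still be bounded. Suppose that $P_T=\diag(\Sigma_1,\Sigma_2)$ in the coordinates used for truncation, with $\Sigma_1>0$, and let $\kappa_n$ be the factor in Theorem \ref{thm_terminal}(iii). Then $\cL(P_T)=F(T)-BB^\top\leq\kappa_nP_T$. We take the left upper block and drop the positive semidefinite noise term containing $\Sigma_2$. This gives $\bar\cL(\Sigma_1)\leq\kappa_n\Sigma_1$ for the reduced Lyapunov operator. Hence the reduced model has a mean square growth rate of at most $7n^2/T+\frac43n\alpha$.
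\end{remark}

\section{Examples}\label{sec_examples}

\subsection{Sharpness of the bounds}

Let $N_i=0$, $B=e_1$ and $A=\frac a2I+\eta D$, where $a\geq0$, $\eta>0$ and $D$ is the lower shift matrix. Then $\alpha=a$, and \eqref{G1} and \eqref{G2} hold with $\beta=a+2\eta$. We have $v^\top\expn^{At}B=\expn^{at/2}p(t)$, where $p$ runs through all real polynomials of degree less than $n$ as $v$ runs through $\mathbb R^n$.

\paragraph{The exponents in Theorem \ref{thm_horizon}}
Take $a=0$ and $n=r+1$. Then $e_n^\top P_Te_n$ is a constant multiple of $T^{2r+1}$. Since $\beta=2\eta$ can be made arbitrarily small, the exponents in (ii) and (iii) cannot be lowered. For (i), we write $P_T=T\Delta H\Delta$ with the Hilbert matrix $H$ and $\Delta=\diag((\eta T)^j/j!)_{j=0}^r$. As $\eta\to0$, we find
\[
\eta^{2r}P_T^{-1}\to T^{-(2r+1)}(r!)^2(H^{-1})_{nn}\,e_ne_n^\top,\qquad\text{hence}\qquad\frac{\lambda_{r+1}(P_{T'})}{\lambda_{r+1}(P_T)}\to\Big(\frac{T'}{T}\Big)^{2r+1}.
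\]

\paragraph{The factors in Theorem \ref{thm_terminal}}
Substituting $f(t)=p(T-t)$, we obtain
\[
\max_{v\neq0}\frac{v^\top F(T)v}{v^\top P_Tv}=\max_{f\neq0,\ \deg f<n}\frac{f(0)^2}{\int_0^Tf(t)^2\expn^{-at}dt}\geq\max\Big\{\frac{n^2}{T},\,na\Big\}.
\]
Indeed, for any inner product on these polynomials, the maximum of $f(0)^2/\|f\|^2$ is $\sum_{j<n}f_j(0)^2$ with an orthonormal basis $(f_j)$. The denominator is at most $\int_0^Tf^2dt$, for which the Legendre polynomials give $f_j(0)^2=(2j+1)/T$. If $a>0$, it is also at most $\int_0^\infty f^2\expn^{-at}dt$, for which the Laguerre polynomials give $f_j(0)^2=a$. Thus Theorem \ref{thm_terminal}(iii) is optimal up to the factor $25/3$ for all $n$, $T$ and $\alpha$.

For given $\beta>0$, take $n=r+1$, $\cV=v^\perp$, $a=\beta-2\eta$ and $\eta\to0$. It follows that any factor in Theorem \ref{thm_terminal}(ii) must be at least $\max\{(r+1)^2/T,(r+1)\beta\}$. The order $r^2$ is therefore necessary. The choice $\ell=T$ is optimal up to an absolute constant whenever $0<\beta T\leq1+2\log r$. For larger $\beta T$, we do not know whether the term $r^2\beta$ in \eqref{nikolskii} can be replaced by a multiple of $r\beta$.

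\paragraph{The sum of the neglected eigenvalues}
Let $n$ be even, $N_i=0$, $B=\sqrt{2/n}\,(1,0,\dots,1,0)^\top$, and let $A$ be block diagonal with the blocks $\frac{2\pi j}{T}\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$, $j=1,\dots,n/2$. Then $\beta=0$, $P_T=\frac TnI$ and $\|F(T)\|_2=1$. Hence $\tau_r(P_T)$ in Theorem \ref{thm_terminal}(i) cannot be replaced by $\lambda_{r+1}(P_T)$ if the factor is to remain independent of $n$.

\begin{remark}
The subspace $v^\perp$ above is not claimed to be dominant. For the dominant subspace $\cV_t$ of $P_t$, we leave open whether $r^2$ in \eqref{nikolskii} can be lowered to $r$. This is true on average over the horizon. Assume \eqref{G1}, \eqref{G2} and $\tau_r(P_T)>0$. The function $t\mapsto\tau_r(P_t)=\min_J\trace(JP_t)$ is Lipschitz on $[T/4,T]$, and its derivative equals $d_{\cV_t}(t)$ wherever it exists. By Theorem \ref{thm_horizon}(ii), it is positive there and
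\[
\frac{4}{3T}\int_{T/4}^T\frac{d_{\cV_t}(t)}{\tau_r(P_t)}dt=\frac{4}{3T}\log\frac{\tau_r(P_T)}{\tau_r(P_{T/4})}\leq\frac43\beta+\frac{6(2r+1)}{T}.
\]
\end{remark}

\subsection{An unstable stochastic heat equation}

The example in \cite[Section 5]{RJ} is a spectral Galerkin discretization on $[0,\pi]^2$ with Dirichlet conditions. The drift is $0.4\Delta+3I$, and the noise operator is the multiplication by $2\expn^{-|\zeta_1-\pi/2|-\zeta_2}$. We take $w$ to be a standard scalar Wiener process. The smallest eigenvalue of $-\Delta$ is $2$, so $A+A^\top\leq4.4I$. The matrix $N_1$ is symmetric with $\|N_1\|_2\leq2$. Hence \eqref{G1} and \eqref{G2} hold with $\beta=8.4$ on every discretization level. For $T=1$, every $n$ and every subspace of dimension $r\geq1$, inequality \eqref{nikolskii} yields
\[
d_\cV(1)\leq143(r^2+3)\int_0^1d_\cV(t)dt.
\]

\end{document}
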